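# Harmonic Polynomials over Averaged Uncertainty: A Solution of Iwasaki's Exhaustion Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Bertsimas and Ma showed that averaging the squared loss over a suitably symmetric uncertainty set adds a ridge penalty. We carry their averaged Taylor expansion to all orders and study the functions that averaging leaves unchanged. For a Euclidean ball these are the harmonic functions, but for a polytope they form a finite-dimensional space. Iwasaki asked whether, in dimension $n\ge3$, the spaces of a sequence of polytopes converging to the ball can exhaust the harmonic polynomials. We show that they can. For every $m$ we construct a convex polytope with $O(m^{n-1})$ faces such that every harmonic polynomial of degree at most $m$ has the mean value property over all of its skeleta at once, from the vertices to the solid body. This number of faces is optimal up to a constant. We also answer a question of Kijowski on $\ell_p$ balls. Their space has dimension $2^nn!$ for $p=1$ and every $p>2$, but for each $n\ge3$ this formula fails on a nonempty finite set of exponents in $(1,2)$.

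## 1 Introduction

An objective can be protected against perturbations of its input by taking its worst value over an uncertainty set, or by taking its average. Bertsimas and Ma (2023) studied the average for least squares. They expand the loss in a Taylor series and integrate term by term. For the usual norm balls, the linear term vanishes and the quadratic term is a ridge penalty. They observe that this can fail for a general polytope.

For a general function, the ridge term becomes the Laplacian, and each higher moment of the set contributes another differential operator. Over a ball, all these operators are multiples of the Laplacian, which is Gauss's mean value theorem. Over a polytope they are not, and only a finite-dimensional space of polynomials keeps the mean value property (Iwasaki 1997).

In the plane, regular polygons with more and more sides recover all harmonic polynomials. Iwasaki (2000) asked whether a sequence of polytopes approaching the ball can do the same in dimension $n\ge3$. Symmetry alone is no longer enough. For example, every finite subgroup of $O(3)$ fixes a nonconstant harmonic polynomial of degree at most six.

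In this work, we answer the question by adjusting the moments of the polytope directly, without using any symmetry.

### 1.1 Related Literature

#### 1.1.1 Mean Values over Polytopes

The subject began with regular polygons (Kakutani and Nagumo 1935; Walsh 1936). Friedman and Littman (1962) described mean value properties by systems of differential equations. Iwasaki (1997) proved that the solutions for any skeleton of any polytope form a finite-dimensional space of polynomials. These spaces have been determined for the regular polytopes (see Iwasaki 2000, 2012).

#### 1.1.2 Spherical Designs

For the vertex set alone, the exhaustion problem is solved by spherical designs (Seymour and Zaslavsky 1984). Bondarenko, Radchenko and Viazovska (2013) constructed designs of the optimal size $O(m^{n-1})$. We borrow their combination of equal-area partitions, sampling inequalities and a topological argument, and their idea of moving points along a gradient. A design imposes no exact condition on the edges, facets or interior of its convex hull. To our knowledge, the problem was open for $n\ge 3$ for every skeleton of positive dimension.

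#### 1.1.3 Mean Values over Norm Balls

Kuran (1972) proved that only balls have the mean value property for all integrable harmonic functions. Cupini, Fusco, Lanconelli and Zhong (2020) gave a stability version. Kijowski (2018) found that the space for a planar $\ell_p$ ball, $p\ne2$, has dimension $8$. He reported Łysik's value $48$ for $n=3$ and raised the question of a link with the number $2^nn!$ of linear isometries.

### 1.2 Contributions

- We solve Iwasaki's problem in every dimension, with one sequence of convex polytopes that serves all skeleta (Theorem 1 and Corollary 3).
- We show that a convex body that averages harmonic polynomials exactly up to degree $m$ is within relative distance $O(m^{-2})$ of a ball. Our polytopes therefore have the optimal order of vertices and facets (Theorem 2).
- We characterize when the space for an $\ell_p$ ball has dimension $2^nn!$, and show that the value $48$ cannot hold for all $p\neq 2$ (Theorem 3).

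### 1.3 Structure of the Paper

Section 2 fixes notation. Section 3 relates mean values to moments and to the ridge penalty. Section 4 collects results on symmetric and non-symmetric sets. Section 5 proves the main theorems, and Section 6 concludes. Two technical proofs are in the Appendix.

## 2 Brief Overview of Harmonic Polynomials and Polytopes

### 2.1 Harmonic Polynomials

Let $n\ge2$. We write $B$ for the unit ball of $\mathbb R^n$, $S$ for the unit sphere, $|S|$ for its area and $\sigma$ for its uniform probability measure. Let $\mathcal E_m$ be the space of harmonic polynomials of degree at most $m$ that vanish at $0$. It carries the norms
$$\|Y\|=\int_S|Y|\,d\sigma,\qquad \|Y\|'=\int_S|\nabla_SY|\,d\sigma ,$$
where $\nabla_S$ is the spherical gradient. The Poincaré inequality gives $\|Y\|\le C\|Y\|'$. Unless stated otherwise, $C$, $c$ and the constants in $O(\cdot)$ depend only on $n$.

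For a number or vector $z$, put $[z]=z/\max(1,|z|)$. Then
$$[z]\cdot z\ge|z|-\tfrac14. \tag{1}$$

### 2.2 Polytopes and Fans

For an $n$-dimensional convex polytope $P$, the *skeleton* $P(k)$ is the union of its $k$-dimensional faces, equipped with $k$-dimensional Hausdorff measure. Thus $P(0)$ is the vertex set and $P(n)=P$.

If $0$ is interior to $P$, the cones over its proper faces form its *face fan*. The maximal cones are the domains of linearity of the gauge of $P$. A sum of such gauges is therefore the gauge of a polytope whose face fan is the common refinement of the given fans. Every face fan also has a barycentric subdivision that is the face fan of a simplicial polytope (Ewald and Shephard 1974).

## 3 Mean Values under Averaged Uncertainty

### 3.1 Characterization by Moments

Let $\mathcal U$ be a convex body or a skeleton of a polytope, and let $\mu$ be its uniform probability measure.

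**Definition 1.** The space $\mathcal H(\mathcal U)$ consists of the continuous functions $h$ on $\mathbb R^n$ such that
$$h(x)=\int h(x+ty)\,d\mu(y)\qquad\text{for all }x\in\mathbb R^n,\ t>0 .$$
The set $\mathcal U$ has *strength $m$* if $\int Y\,d\mu=0$ for all $Y\in\mathcal E_m$.

**Lemma 1** (Friedman and Littman 1962). *Let $M_j(\xi)=\int(\xi\cdot y)^j\,d\mu(y)$. Then $h\in\mathcal H(\mathcal U)$ if and only if $h$ is smooth and $M_j(\partial)h=0$ for all $j\ge1$.*

*Proof.* Mollifying $h\in\mathcal H(\mathcal U)$ and expanding in $t$ gives the equations in the sense of distributions. Since $M_2$ is positive definite, any solution is harmonic after a linear change of variables. It is therefore smooth, and its Taylor series at any point converges locally uniformly on $\mathbb R^n$. Averaging this series gives the converse. ∎

### 3.2 Connection to Ridge Regression

Strength $2$ means that $M_1=0$ and $M_2(\xi)=\lambda|\xi|^2$ for some $\lambda>0$. Equivalently,
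$$\int(b-\xi\cdot y)^2\,d\mu(y)=b^2+\lambda|\xi|^2\qquad\text{for all } b,\ \xi .$$
This is the ridge identity of Bertsimas and Ma for one observation. Strength $m$ is its analogue up to order $m$.

**Corollary 1.** *If $\mathcal U$ has strength $m\ge2$, then $\mathcal H(\mathcal U)$ consists of harmonic functions and contains all harmonic polynomials of degree at most $m$.*

*Proof.* The operator $M_2(\partial)$ is a positive multiple of the Laplacian. If $h$ is a harmonic polynomial of degree at most $m$, then $y\mapsto h(x+ty)-h(x)$ belongs to $\mathcal E_m$. ∎

## 4 General Results over Uncertainty Sets

### 4.1 Symmetric Sets: $\ell_p$ Balls

Let $B_p^n$ be the unit $\ell_p$ ball. Let $Z$ have density proportional to $e^{-|z|^p}$ on $\mathbb R$, or be uniform on $[-1,1]$ if $p=\infty$. Define $F$, $a_j$ and $\kappa_j=\kappa_j(p)$ by
$$\mathbb Ee^{tZ}=F(t^2/4),\qquad F(w)=\sum_{j\ge0}a_j\frac{w^j}{j!},\qquad \log F(w)=\sum_{j\ge1}\kappa_j\frac{w^j}{j!}.$$
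Thus $\kappa_j$ is a positive multiple of the cumulant of $Z$ of order $2j$.

**Lemma 2.** *For $1\le p\le\infty$, $p\ne2$, the space $\mathcal H(B_p^n)$ consists of polynomials, and its dimension is a finite multiple of $2^nn!$. It equals $2^nn!$ if and only if $\kappa_1,\dots,\kappa_n$ are all nonzero.*

*Proof.* Let $Z_1,\dots,Z_n$ be independent copies of $Z$. Their joint density is a function of the $\ell_p$ norm, so $M_j(\xi)$ is a positive multiple of $\mathbb E(\sum_i\xi_iZ_i)^j$. For a power series with constant term $1$, the homogeneous components of positive degree generate the same ideal as those of its logarithm. Hence
$$I:=(M_1,M_2,\dots)=(s_j:\kappa_j\ne0),\qquad s_j=\textstyle\sum_i\xi_i^{2j}.$$

The ring $\mathbb R[\xi]$ is free of rank $2^nn!$ over the polynomial ring $A=\mathbb R[s_1,\dots,s_n]$ of invariants of signed permutations. So $\dim\mathbb R[\xi]/I=2^nn!\dim A/J$, where $J\subset A$ is generated by the same $s_j$. By the grading, $\dim A/J=1$ exactly when $s_1,\dots,s_n$ all occur among the generators.

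For $p=1$ we have $F(w)=(1-4w)^{-1}$, so every $\kappa_j$ is positive. For $p>1$, the function $\phi(t)=\mathbb Ee^{tZ}$ is entire of finite order. It has a zero, since otherwise $Z$ would be Gaussian by the theorems of Hadamard and Marcinkiewicz. A common complex zero $\xi$ of $I$ satisfies $\prod_i\phi(t\xi_i)=1$ for all $t\in\mathbb C$, which forces $\xi=0$.

In both cases $I$ contains all monomials of high degree. By Lemma 1, $\mathcal H(B_p^n)$ is then the space of polynomials dual to $\mathbb R[\xi]/I$. ∎

**Lemma 3.** *(a) If $2<p\le\infty$, then $(-1)^{j-1}\kappa_j>0$ for all $j\ge1$.*

*(b) For each $j\ge2$, we have $(-1)^j\kappa_j>0$ when $p<2$ is close enough to $2$.*

*Proof.* Put $r_j=a_{j+1}/a_j$. For $p=\infty$, $r_j=1/(j+\frac32)$. For finite $p$, put $\alpha=2/p$ and $x=j+\frac12$. Since $\mathbb EZ^{2j}=\Gamma(\alpha x)/\Gamma(\alpha/2)$,
$$r_j=\alpha\,\frac{\Gamma(\alpha x+\alpha)}{\Gamma(\alpha x+1)}. \tag{2}$$

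(a) Let $\mathcal C$ be the class of sequences $b_j=\int y^j\,d\nu(y)$, where $\nu$ is a nonzero finite positive measure on $(0,1)$. This class is closed under positive combinations, products and the map $(b_j)\mapsto(b_j-b_{j+1})$. It contains $(r_j)$. This is clear for $p=\infty$, and for $0<\alpha<1$ it follows from
$$r_j=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^1y^{\alpha x+\alpha-1}(1-y)^{-\alpha}\,dy .$$

The power series $v_j(w)=F^{(j+1)}(-w)/F^{(j)}(-w)$ satisfy
$$v_j(0)=r_j,\qquad v_j'=v_j\,(v_j-v_{j+1}).$$
By induction on $l$, the coefficient of $w^l$ in $v_j$, as a sequence in $j$, lies in $\mathcal C$. In particular it is positive. For $j=0$ this coefficient is $(-1)^l\kappa_{l+1}/l!$.

(b) At $\alpha=1$ we have $a_j=1$ and $F(w)=e^w$, so $\kappa_l=0$ for $l\ge2$. Let a dot denote $\partial_\alpha$ at $\alpha=1$, and let $D$ be the forward difference in $j$. By (2), $D\dot a_j=\dot r_j=1+\psi(j+\frac32)$, where $\psi=\Gamma'/\Gamma$. Hence $D^2\dot a_j=1/(j+\frac32)$. Comparing coefficients in $\partial_\alpha\log F=e^{-w}\dot F$ gives, for $l\ge2$,
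$$\dot\kappa_l=D^l\dot a_0=(-1)^l\int_0^1y^{1/2}(1-y)^{l-2}\,dy .$$
Since $p<2$ corresponds to $\alpha>1$, the claim follows. ∎

### 4.2 Non-Symmetric Sets: General Polytopes

#### 4.2.1 A Topological Criterion

**Lemma 4.** *Let $\Omega$ be the product of the closed unit balls of finite-dimensional normed spaces $E_0,\dots,E_n$. Suppose that linear functionals $\Lambda_k$ on $E_k$ depend continuously on $(Y_0,\dots,Y_n)\in\Omega$, and that $\Lambda_k(Y_k)>0$ whenever $Y_k$ has norm one. Then all the $\Lambda_k$ vanish identically at some point of $\Omega$.*

*Proof.* Identify $E_k$ with its dual by an inner product. Send each $Y_k$ to the radial retraction of $Y_k-\Lambda_k$ onto the unit ball. Brouwer's theorem gives a fixed point, at which $\Lambda_k=(1-t_k)Y_k$ with $t_k\ge1$. If $t_k>1$, then $Y_k$ has norm one and $\Lambda_k(Y_k)<0$, a contradiction. ∎

#### 4.2.2 Sampling near the Sphere

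For every large $N$, the sphere has a partition into cells $R_1,\dots,R_N$ of measure $1/N$ with the following property (Gigante and Leopardi 2017). With $\delta=cN^{-1/(n-1)}$, each $R_i$ contains the cap of radius $\delta$ about some point $u_i$ and has diameter at most $C_0\delta$.

Let $B_i$ be the ball of $\mathbb R^n$ with center $u_i$ and radius $10C_0\delta$, and let $2B_i$ be the concentric ball of twice that radius. Put $\varepsilon=m\delta$. Taking $N$ to be a large constant times $m^{n-1}$ makes $\varepsilon$, and hence $\delta$, as small as we wish.

**Lemma 5.** *If $\varepsilon$ is small enough, every $Y\in\mathcal E_m$ satisfies*
$$\frac1N\sum_i\sup_{2B_i}\Big(|Y|+\frac{|\nabla Y|}{m}\Big)\le C\|Y\| .$$

The proof is in Appendix A.

**Corollary 2.** *Let $Y\in\mathcal E_m$ with $\|Y\|=1$, and let $\tau\in\{0,2\}$. Let $\mu_i$ be a signed measure on $B_i$ with mass $\tau+[Y(u_i)]$ and total variation at most $3$. If $\varepsilon$ is small enough, then $\sum_i\int Y\,d\mu_i\ge N/2$.*

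*Proof.* By Lemma 5, the oscillation of $Y$ on $B_i$, averaged over $i$, is $O(\varepsilon)$. We may thus replace $Y$ by $Y(u_i)$ in each integral, at a total cost $O(\varepsilon N)$. For the same reason, $\frac1N\sum_iY(u_i)=O(\varepsilon)$ and $\frac1N\sum_i|Y(u_i)|=1+O(\varepsilon)$. Now apply (1). ∎

#### 4.2.3 Inscribed Polytopes

**Lemma 6.** *There is $\gamma_0>0$ with the following property. Let $\|f\|_{C^2(S)}\le\gamma_0$, and let $V\subset S$ be a finite set with covering radius at most $h\le\gamma_0$. Then $P=\operatorname{conv}\{(1+f(v))v:v\in V\}$ contains $0$ in its interior, its facets have diameter $O(h)$, and its radial function $\rho$ satisfies*
$$\rho=1+f+O(h^2),\qquad \nabla_S\rho=\nabla_Sf+O(h)\ \text{ almost everywhere}.$$

The proof is in Appendix B.

#### 4.2.4 Degenerate Faces

We will add mass to the lower skeleta while barely changing the body. For this purpose, consider an abstract simplicial complex of dimension $n-1$ whose vertices have positions in $\mathbb R^n$. Different vertices may share a position. Each facet is then described by a list of $n$ points.

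To *stack* on a facet at a point $x$ in the convex hull of its list, we add a new vertex at $x$. The facet is replaced by the $n$ facets obtained by substituting the new vertex for one of the old ones. We use two facts about this operation.

- For $k\le n-2$, no $k$-face is removed. The new $k$-faces join the new vertex to $k$ vertices of the facet.
- If $x$ already occurs in the list, one of the new facets has the original list. In each of the others, one entry is overwritten by $x$.

**Lemma 7.** *Let $\Sigma$ be a simplicial face fan. Let $P_\omega$ be a continuous family of polytopes over a compact parameter set, whose gauges are linear on the cones of $\Sigma$. Triangulate $\partial P_\omega$ by $\Sigma$, and perform a fixed finite sequence of stackings whose barycentric coordinates are continuous in $\omega$. Then the resulting abstract complex is the boundary complex of a continuous family of simplicial convex polytopes $Q_\omega$. Their vertices can be taken arbitrarily close to the prescribed positions, uniformly in $\omega$.*

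*Proof.* Add to the gauge of $P_\omega$ a small multiple of a gauge with face fan $\Sigma$. The resulting polytope has face fan exactly $\Sigma$.

Now treat the stackings in order. Perturb the barycentric coordinates slightly toward $(1/n,\dots,1/n)$, which gives a point in the relative interior of the actual facet. Multiply this point by $1+\zeta$. By compactness, for small $\zeta>0$ and all $\omega$, it lies beyond that facet and beneath all the others. Taking the convex hull performs the stacking. ∎

## 5 Main Results

### 5.1 Exhaustion by Polytopes

**Theorem 1** (Polytopes of high strength). *For every $n\ge2$ and $m\ge1$, there is a simplicial convex polytope $Q_m\subset\mathbb R^n$ such that:*

*a) every skeleton $Q_m(k)$, $0\le k\le n$, has strength $m$;*

*b) $Q_m$ has at most $Cm^{n-1}$ faces;*

*c) the Hausdorff distance from $Q_m$ to $B$ is at most $C/m^2$.*

*Proof.* We apply Lemma 4 with every $E_k$ equal to $\mathcal E_m$. The norm is $\|\cdot\|'$ for $k=0$ and $\|\cdot\|$ otherwise. To each $\omega=(Y_0,\dots,Y_n)\in\Omega$ we attach a polytope in which $Y_k$ controls the $k$-skeleton.

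We choose constants $\gamma,\eta,T_{n-2},\dots,T_1,T_0$ in this order, and take $\varepsilon$ small in terms of $n$, $\gamma$ and $\eta$. None of these choices depends on $m$.

**Step 1: the body and its boundary.** Fix a smooth function $\varphi\ge0$ supported in $(-\frac19,\frac19)$, with $\varphi(0)>0$. For $v\in S$, the bump
$$u\mapsto\gamma\delta^2\varphi(|u-v|^2/\delta^2)$$
has $C^2$ norm $O(\gamma)$. Place two such bumps $\varphi_i^+,\varphi_i^-$ with disjoint supports in each cell $R_i$. Define $b_i^+>b_i^-$ by
$$b_i^++b_i^-=[Y_n(u_i)],\qquad (b_i^+)^2+(b_i^-)^2=2+[Y_{n-1}(u_i)].$$
These equations give $(b_i^+-b_i^-)^2\ge1$, so the solution exists and is continuous in $\omega$. Also $|b_i^+|+|b_i^-|\le3$.

Put $f=\sum_i(b_i^+\varphi_i^++b_i^-\varphi_i^-)$, and fix $\gamma$ so that $\|f\|_{C^2}\le\gamma_0$. The integrals $\int\varphi_i^\pm\,d\sigma$ and $\int|\nabla_S\varphi_i^\pm|^2\,d\sigma$ do not depend on the bump, and both are of order $\delta^2/N$. Corollary 2 gives
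$$\int fY_n\,d\sigma\ge c\delta^2\ \text{ if }\|Y_n\|=1,\qquad \int|\nabla_Sf|^2\,Y_{n-1}\,d\sigma\ge c\delta^2\ \text{ if }\|Y_{n-1}\|=1. \tag{3}$$

Let $V$ be a maximal $\eta\delta$-separated subset of $S$, with $\eta\le1$, and let $P=P_\omega$ be the polytope of Lemma 6. Its radial function satisfies $\rho=1+O(\delta^2)$ and $\nabla_S\rho=O(\delta)$. Define
$$\Lambda_n(Y)=\int_PY,\qquad \Lambda_{n-1}(Y)=\int_{\partial P}Y-\int_P\big((n-1)Y+x\cdot\nabla Y\big).$$
Since $(n-1)Y+x\cdot\nabla Y$ belongs to $\mathcal E_m$, both functionals vanish exactly when $P$ and $\partial P$ have strength $m$.

Polar coordinates, the identity $\int_BY=0$ and Lemma 5 give
$$\Lambda_n(Y)=|S|\int(\rho-1)Y\,d\sigma+O(m\delta^4\|Y\|). \tag{4}$$
By the divergence theorem,
$$\Lambda_{n-1}(Y)-\Lambda_n(Y)=|S|\int Y(\rho u)\Big(\rho^{n-2}\sqrt{\rho^2+|\nabla_S\rho|^2}-\rho^n\Big)d\sigma(u).$$
The factor in large parentheses equals $\frac12|\nabla_S\rho|^2-(\rho-1)+O(\delta^4)$. Using Lemma 5 again and adding (4), we obtain
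$$\Lambda_{n-1}(Y)=\frac{|S|}2\int|\nabla_S\rho|^2\,Y\,d\sigma+O(m\delta^4\|Y\|). \tag{5}$$

By Lemma 6, replacing $\rho-1$ by $f$ in (4) and (5) costs $O(\eta\delta^2\|Y\|)$. Moreover $m\delta^4\le\varepsilon\delta^2$. So for small $\eta$ and $\varepsilon$, (3) gives the positivity required by Lemma 4 for $k=n$ and $k=n-1$. We also take $\eta$ so small that each facet projects onto a subset of $S$ of diameter less than $\delta/2$. From now on $\eta$ is fixed.

**Step 2: one triangulation for all parameters.** Each cone in the face fan of $P_\omega$ is spanned by a subset of $V$ of diameter less than $\delta/2$. Only finitely many fans occur, and a cap of radius $2\delta$ meets $O(1)$ of all their cones. It therefore meets $O(1)$ cones of their common refinement.

Let $\Sigma$ be a barycentric subdivision of this refinement, as in Section 2.2. It is a simplicial face fan, it triangulates every $\partial P_\omega$, and each cell $R_i$ meets $O(1)$ of its cones.

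The maximal cones that meet the cap of radius $\delta/2$ about $u_i$ intersect $S$ inside $R_i$. One of them has spherical measure at least $c\delta^{n-1}$. Its trace on $S$ is convex and has diameter at most $\delta$, so the cone contains a Euclidean ball of radius $s=c'\delta$ about some $w_i\in S$.

Let $F_i$ be the simplex of $\partial P_\omega$ in this cone, with vertices $p_0,\dots,p_{n-1}$. It has diameter $O(\delta)$ and area at least $c\delta^{n-1}$. Hence there is a constant $\vartheta>0$ such that all its $k$-faces have $k$-volume at least $3\vartheta\delta^k$.

**Step 3: the skeleta with $1\le k\le n-2$.** For each $i$ and each such $k$, stack repeatedly at $p_0$, starting from $F_i$, to produce the list
$$(p_0,\dots,p_k,p_0,\dots,p_0).$$
A facet with the list of $F_i$ survives, and we continue to call it $F_i$.

Choose $p_k'$ on the segment from $p_0$ to $p_k$ so that $G_{i,k}=\operatorname{conv}(p_0,\dots,p_{k-1},p_k')$ has $k$-volume
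$$\vartheta\delta^k\big(2+[Y_k(u_i)]\big).$$
Stack at $p_k'$ on the new list to produce $(p_0,\dots,p_{k-1},p_k',p_0,\dots,p_0)$. On this last list, stack $T_k$ more times at $p_0$. Each of these $T_k$ stackings adds exactly one nondegenerate $k$-face, a copy of $G_{i,k}$, and no nondegenerate face of higher dimension.

Let $\Lambda_k(Y)$ be the sum of the integrals of $Y$ over all $k$-faces of the final complex. Step 4 will add only $O(1)$ nondegenerate faces of positive dimension per cell. Apart from the $T_k$ copies of $G_{i,k}$, the nondegenerate $k$-faces can thus be assigned to balls $B_i$ containing them, with at most $C_k$ faces per ball. Here $C_k$ depends on $T_{k+1},\dots,T_{n-2}$, but not on $T_0,\dots,T_k$. Each face has volume $O(\delta^k)$. If $\|Y_k\|=1$, Corollary 2 and Lemma 5 give
$$\Lambda_k(Y_k)\ge N\delta^k\big(\vartheta T_k/2-CC_k\big).$$
Choosing $T_{n-2},\dots,T_1$ in turn makes all these quantities positive.

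**Step 4: the vertices.** The number of vertices cannot vary continuously. We therefore give every cell the same number of vertices and move their barycenter.

Let $z_i$ be the barycenter of $R_i$ in $\mathbb R^n$. The point $2z_i-w_i$ lies in a cone of $\Sigma$, so
$$2z_i-w_i=\sum_e\beta_e\,e,\qquad \beta_e\ge0,$$
where $e$ runs over the unit generators of that cone. Taking the inner product with $u_i$ shows that $\beta:=\sum_e\beta_e=1+O(\delta^2)$. These data do not depend on $\omega$.

Write $Y=Y_0$, $\hat Y(x)=Y(x/|x|)$ and $g=\nabla\hat Y$. Let $x_i$ be the point of $F_i$ on the ray through $w_i+s[g(u_i)]$. Since $g(u_i)\perp u_i$,
$$x_i=w_i+s[g(u_i)]+O(\delta^2).$$

At the vertex on each ray $e$, produce by stacking a list whose entries all equal that vertex. After doing so for all cells, stack on $F_i$ at $x_i$ and produce the list $(x_i,\dots,x_i)$. This takes $O(1)$ stackings per cell. Further stackings on these constant lists add vertices, but no nondegenerate face of positive dimension.

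Assign each vertex of the triangulation by $\Sigma$ to the cell containing its direction, and each added vertex to the cell for which it was made. Each cell now has at most $W$ vertices, where $W$ is independent of $m$ and $T_0$. Add $\lfloor T_0\beta_e/(2\beta)\rfloor$ copies of the vertex on each ray $e$. Then add copies of $x_i$ until cell $i$ has exactly $T_0$ vertices. These vertices lie in $B_i$, within $O(\delta^2)$ of $S$, and their barycenter is
$$\bar z_i=z_i+\tfrac s2[g(u_i)]+O(\delta^2+W\delta/T_0). \tag{6}$$

Let $\Lambda_0$ be summation over all vertices, and suppose that $\|Y\|'=1$. The polynomials $Y_{ab}=x_a\partial_bY-x_b\partial_aY$ lie in $\mathcal E_m$ and satisfy $\|Y_{ab}\|\le1$. With $u=x/|x|$, the components of $g$ are $g_b(x)=|x|^{-1}\sum_au_aY_{ab}(u)$. By Lemma 5, the oscillation of $g$ on $B_i$, averaged over $i$, is $O(\varepsilon)$. In particular, $\frac1N\sum_i|g(u_i)|=1+O(\varepsilon)$.

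By Lemma 5 and the Poincaré inequality, replacing $Y$ by $\hat Y$ at the vertices changes their average by $O(m\delta^2)=O(\varepsilon\delta)$. We subtract $\int Y\,d\sigma=0$ and linearize $\hat Y$ on each $B_i$. With (1) and (6), this gives
$$\frac{\Lambda_0(Y)}{NT_0}=\frac1N\sum_ig(u_i)\cdot(\bar z_i-z_i)+O(\varepsilon\delta)\ \ge\ \frac{3s}8-O(\varepsilon\delta+W\delta/T_0).$$
Since $s=c'\delta$, this is positive when $\varepsilon$ is small and $T_0$ is large.

**Step 5: conclusion.** Lemma 7 realizes the complex by convex polytopes $Q_\omega$ arbitrarily close to $P_\omega$. Integrals over simplices are continuous in their vertices, including at degenerate positions. Integrals over a convex body and its boundary are continuous in the Hausdorff metric. The strict inequalities above hold on compact sets, so they persist when the $\Lambda_k$ are computed from $Q_\omega$.

Lemma 4 now gives an $\omega$ for which all the $\Lambda_k$ vanish, which proves (a). The polytope has $O(N)=O(m^{n-1})$ faces and lies within $O(\delta^2)=O(m^{-2})$ of $B$. ∎

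**Corollary 3** (Iwasaki's problem). *For every $n\ge2$, there are convex polytopes $P_1,P_2,\dots$ converging to $B$ such that, for every $0\le k\le n$,*
$$\mathcal H(P_1(k))\subset\mathcal H(P_2(k))\subset\cdots,$$
*and the union of these spaces is the space of all harmonic polynomials.*

*Proof.* Let $m\ge2$. By Corollary 1 and the finiteness theorem of Iwasaki (1997), $\mathcal H(Q_m(k))$ is a finite-dimensional space of harmonic polynomials that contains all those of degree at most $m$. It therefore lies in $\mathcal H(Q_{m'}(k))$ for all large $m'$. Pass to a subsequence. ∎

### 5.2 Optimality

**Theorem 2** (Rigidity at finite degree). *Let $K\subset\mathbb R^n$ be a convex body of strength $m\ge1$, scaled so that $\max_{x\in K}|x|=1$. Then $K\supset(1-d)B$ for some $0\le d\le C/m^2$. If $K$ is a polytope, it has at least $cm^{n-1}$ vertices and at least $cm^{n-1}$ facets.*

*Proof.* Let $1-d$ be the radius of the largest ball about $0$ contained in $K$. We may assume that $d>0$ and that $m$ is large.

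We first show that $d\to0$ as $m\to\infty$, uniformly in $K$. A body of strength $2$ is centered and has scalar covariance, so $K\supset B/n$ (Kannan, Lovász and Simonovits 1995). Any Hausdorff limit of such bodies, as $m\to\infty$, is thus a convex body of every strength. Harmonic polynomials are dense among the integrable harmonic functions on its interior, by dilation and Runge approximation. The limit therefore has the mean value property at $0$ for all these functions. By Kuran's theorem it equals $B$.

For $v\in S$, let $q_v$ be a nonnegative polynomial of degree at most $m$ with
$$\int q_v\,d\sigma=1,\qquad \int|u-v|\,q_v(u)\,d\sigma(u)\le C/m.$$
A multiple of the Jackson kernel $(\sin(l\theta/2)/\sin(\theta/2))^{2n}$ will do, where $\theta$ is the angle to $v$ and $l=\lfloor m/n\rfloor$.

Let $h_v$ be the harmonic polynomial that equals $q_v$ on $S$. For $1-d\le r\le1$, the function $u\mapsto h_v(ru)$ is a probability density on $S$, namely the Poisson integral of $q_v$. The Poisson kernel has mean displacement $O\big((1-r)\log\frac e{1-r}\big)$. Hence
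$$\int|u-v|\,h_v(ru)\,d\sigma(u)\le\tau:=C/m+Cd\log(e/d). \tag{7}$$
Both $B$ and $K$ have strength $m$, so
$$I_v:=\int_{1-d}^1r^{n-1}\int_S\mathbf 1\{ru\notin K\}\,h_v(ru)\,d\sigma(u)\,dr=\frac{\operatorname{vol}(B\setminus K)}{|S|}.$$
In particular, $I_v$ does not depend on $v$. We compare two choices, assuming that $d\le\frac1{16}$ and $(1-d)^{n-1}\ge\frac12$.

First choose $v$ with $K\subset\{x:x\cdot v\le1-d\}$. If $r\ge1-d/2$ and $|u-v|<\sqrt d$, then $ru\cdot v>1-d$, so $ru\notin K$. By (7) and Markov's inequality,
$$I_v\ge\tfrac d4\big(1-\tau/\sqrt d\big).$$

Next choose $v\in K\cap S$. If $1-d\le r\le1-d/8$ and $|u-v|\le\sqrt d/16$, then $y=16ru-15v$ satisfies
$$|y|^2=(16r-15)^2+240r|u-v|^2\le(1-2d)^2+d\le(1-d)^2 .$$
Thus $y\in K$, and $ru=(y+15v)/16\in K$ by convexity. It follows that
$$I_v\le\tfrac d8+16d\,\tau/\sqrt d .$$

Together the two bounds give $\sqrt d\le130\tau$. For small $d$, the term $d\log(e/d)$ is absorbed on the left, and $d\le C/m^2$ follows.

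If $K$ is a polytope, every $u\in S$ has a vertex $x$ with $x\cdot u\ge1-d$, and so $|x-u|^2\le2d$. There are therefore at least $cd^{-(n-1)/2}$ vertices. The same argument applied to the scaled polar body $(1-d)K^\circ$ counts the facets. ∎

### 5.3 The Dimension for $\ell_p$ Balls

**Theorem 3** (Kijowski's question). *Let $\mathcal X_n$ be the set of $p\in[1,\infty]\setminus\{2\}$ for which $\dim\mathcal H(B_p^n)\ne2^nn!$.*

*a) $\mathcal X_n$ is a finite subset of $(1,2)$. For $p\in\mathcal X_n$, the dimension is finite and at least $2^{n+1}n!$.*

*b) $\mathcal X_n$ is nonempty if and only if $n\ge3$.*

*c) The union $\bigcup_n\mathcal X_n$ accumulates at both $1$ and $2$.*

*Proof.* By Lemma 2, $\mathcal X_n$ consists of the zeros $p\ne2$ of $\kappa_1\cdots\kappa_n$.

(a) There are no zeros at $p=1$, and none at $p>2$ by Lemma 3(a). By (2), each $\kappa_j$ is analytic in a neighborhood of $[1,2]$. It is positive at $p=1$, so it has finitely many zeros in that interval. The statement on the dimension is part of Lemma 2.

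(b) For $p<2$, the sequence (2) is strictly increasing. So $\kappa_1=r_0$ and $\kappa_2=r_0(r_1-r_0)$ are positive, and $\mathcal X_2$ is empty. On the other hand, $\kappa_3$ is positive at $1$ and negative just below $2$, by Lemma 3(b). It therefore vanishes in between.

(c) Let $1<p<2$. The entire function $F$ has a zero, so the series of $\log F$ has a finite radius of convergence. Moreover, $F$ is positive on the real line. On the negative axis this is the positivity of the symmetric $p$-stable density. By Pringsheim's theorem, neither $(\kappa_j)_{j\ge2}$ nor $((-1)^j\kappa_j)_{j\ge2}$ is a positive sequence.

If no $\kappa_j$ vanished on an interval $(1,1+\zeta)$, the first sequence would be positive there. If none vanished on $(2-\zeta,2)$, the second would be positive there, by Lemma 3(b). Both are impossible. ∎

## 6 Conclusions

The ridge identity is the second-order case of a hierarchy of moment conditions on an uncertainty set. We have shown that convex polytopes satisfy this hierarchy to any order $m$, on all their skeleta simultaneously, and that the number of faces required is of order $m^{n-1}$. This settles Iwasaki's exhaustion problem. For $\ell_p$ balls, the same expansion reduces Kijowski's question to the vanishing of one-dimensional cumulants.

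Our construction relies on Brouwer's theorem and does not give explicit coordinates. Our lower bound uses the solid body, so the least number of faces needed for a single lower skeleton remains open.

## Appendix

### A Proof of Lemma 5

We first show that
$$\|Y(r\,\cdot)\|\le C\|Y\|\qquad\text{for }0\le r\le1+2/m. \tag{8}$$
For $r\le1$, this holds because $|Y|$ is subharmonic.

For $r>1$, fix a smooth function $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put $\lambda_j=\chi(j/m)r^j$. On $S$, the function $Y(r\,\cdot)$ is obtained by multiplying the component of $Y$ of degree $j$ by $\lambda_j$. Summing by parts $n$ times gives
$$Y(r\,\cdot)=\sum_{j=0}^{2m}\big((-D)^n\lambda_j\big)\binom{j+n-1}{n-1}\,\mathcal S_jY .$$
Here $D$ is the forward difference, and $\mathcal S_j$ is the $j$th Cesàro mean of order $n-1$ of the spherical harmonic expansion. By Kogbetliantz's theorem these means have nonnegative kernels (Dai and Xu 2013, Section 2.4), so $\|\mathcal S_jY\|\le\|Y\|$. Since $0\le m\log r\le2$, we have $D^n\lambda_j=O(m^{-n})$. This proves (8).

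For small $\varepsilon$, the ball $2B_i$ has radius at most $1/m$. The interior estimates for harmonic functions give
$$\sup_{2B_i}\Big(|Y|+\frac{|\nabla Y|}m\Big)\le Cm^n\int_{|x-u_i|\le2/m}|Y|\,dx .$$
If $|x-u_i|\le2/m$, then $R_i$ lies within $3/m$ of $x$. Each $x$ therefore occurs in at most $CNm^{1-n}$ of these integrals. By (8), the integral of $|Y|$ over the shell $\big||x|-1\big|\le2/m$ is $O(\|Y\|/m)$. Summing over $i$ proves the lemma. ∎

### B Proof of Lemma 6

Let $g(x)=|x|/(1+f(x/|x|))$ and $K=\{g\le1\}$. For small $\gamma_0$, the Hessian of $g^2/2$ lies between $\frac12I$ and $2I$ away from the origin. Hence $K$ is convex and contains $P$. Taylor's formula and Euler's identity give
$$\tfrac14|x-x^*|^2\le1-\nabla g(x^*)\cdot x\le|x-x^*|^2\qquad\text{for }x,x^*\in\partial K. \tag{9}$$
The origin is interior to $P$ because $V$ meets every open hemisphere.

Let a facet of $P$ lie in the hyperplane $\{\ell\cdot x=1\}$. Let $x^*$ maximize $\ell\cdot x$ over $K$, with value $\lambda\ge1$, so that $\ell=\lambda\nabla g(x^*)$. Some point $(1+f(v))v$ of $P$ lies within $O(h)$ of $x^*$. The upper bound in (9) then gives $\lambda=1+O(h^2)$. The lower bound shows that the vertices of the facet, and hence all its points, lie within $O(h)$ of $x^*$.

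On the facet we therefore have
$$1\ge g(x)\ge\nabla g(x^*)\cdot x=1/\lambda,\qquad \nabla g(x)=\ell+O(h).$$
In the corresponding directions $u\in S$, we have $\rho(u)=1/(\ell\cdot u)$ and $1+f(u)=1/g(u)$. Both estimates follow. ∎
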